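\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathbf{X}}
\newcommand{\allX}{\underline{\mathbf{X}}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}

\title{The Cost of Bounding Out-Degrees in\\ Approximations of Stochastic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quinn, Pinar, and Kiyavash gave polynomial-time algorithms for the best approximation of a directed information graph with fixed in-degree $K$, and a guarantee for greedy search in greedily-submodular networks. We determine how much of this survives when each process may also have at most $D\ge K$ children. For $K\ge20$, it is NP-hard to capture a fraction $1-c\sqrt K/D$ of the optimal directed information, for an absolute constant $c>0$, even in binary greedily-submodular networks. A randomized algorithm captures a fraction $1-O(\sqrt K\ln(2D/K)/D)$ in every network. For $D=K$ the best polynomial-time ratio is therefore $1-\Theta(1/\sqrt K)$ unless $\mathrm{NP}=\mathrm{RP}$, with or without connectivity. The greedy guarantee is lost. Suppose a network of $m$ processes is greedily-submodular with parameter one and is accessed through its marginals, at a cost exponential in their dimension. For fixed $1\le L<K\le D$, ratio $L/K$ is attainable at cost $O(m^{L+1})$, and any constant improvement costs $\Omega(m^{L+2})$. Under submodularity, cost $O(m^2)$ already gives ratio $1/3$.
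\end{abstract}

\section{Introduction}

Networks of interacting time series arise in neuroscience, genetics, finance, and the study of social media. Their causal structure can be drawn as a directed information graph, in which an edge records that the past of one process helps to predict another \citep{qkc}. A large network has too many edges to inspect, so it is usually replaced by a sparse graph that retains as much predictive information as possible.

\citet{qpk} studied approximations in which each process has $K$ parents. They established two kinds of results. First, an optimal approximation, connected or not, can be computed from $O(m^{K+1})$ directed information values. Second, under a condition they called greedy-submodularity, a greedy search that uses $O(m^2)$ values gives a near-optimal unconstrained approximation.

A bound on in-degrees does not bound degrees. One informative process can be chosen as a parent by all of the others. Such hubs clutter a drawing, and they are expensive when edges stand for links that must be built or monitored. It is natural to ask whether the two results can be improved so that the number of children is bounded too.

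We show that neither result extends, and we measure the loss in each case. Exact optimization gives way to an approximation threshold that is governed by combinatorial discrepancy. Greedy search loses its advantage over exhaustive search of small parent sets.

\subsection{Our Contributions}

Let $D\ge K$ be the bound on out-degrees. We prove that for $K\ge20$ it is NP-hard to come within a factor $1-c\sqrt K/D$ of the best directed information attainable under both degree bounds (Theorem~\ref{thm:hard}). The hard networks are binary, positive, strictly causal, first-order Markov, and greedily-submodular with parameter $\alpha=1$.

We then show that this bound is tight up to a factor $O(\ln(2D/K))$ in the loss (Theorem~\ref{thm:alg}). The algorithm makes no assumption on the network. When $D=O(K)$, and in particular when $D=K$, the two bounds match up to an absolute constant. In that range they also match for connected approximations (Corollary~\ref{cor:threshold}).

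Lastly, we prove an unconditional lower bound for algorithms that work from low-dimensional statistics (Theorem~\ref{thm:query}). For $\alpha=1$, any algorithm with the $O(m^2)$ budget of the greedy search has ratio at most $1/K+o(1)$. Without an out-degree bound, the greedy search has ratio at least $1-1/e$. We find the exact ratio for every integer exponent of the budget when $\alpha=1$, and for the quadratic budget when $\alpha>1$.

\subsection{Related Work}

\citet{chowliu} found optimal tree approximations for random variables. \citet{meek} showed that the problem becomes NP-hard when the tree must be a path. We are not aware of earlier approximation thresholds for directed information graphs with bounded out-degrees.

Choosing parent sets under an out-degree bound is a packing problem with sets of size $K$ and capacities $D$. Independent rounding followed by deletion \citep{bkns} loses a fraction $O(\sqrt{\ln K/K})$ when $D=K$. Iterated rounding loses $O(K/D)$ on sparse packing programs of width $D$ \citep{pc}, which says nothing when $D=K$. The hardness result of \citet{efs} for capacitated hypergraph matching concerns capacities well below $K$. For $D=K$ we remove the logarithm from the first bound and show that no further improvement in order is possible.

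Our reduction uses the Hadamard amplification of \citet{cnn}, who proved tight hardness for discrepancy minimization. Here the amplification must also withstand the deletion of sets, and it must be realized by a greedily-submodular network.

Our algorithm rounds by repeated halving, as in \citet{lsv}. Each halving is a discrepancy problem of the type introduced by \citet{bf}. We solve it by partial coloring \citep{spencer}, using a barrier version of the Gaussian projection of \citet{rothvoss}. \citet{bj} obtain discrepancy $O(\sqrt K)$ in all rows when $K$ is at least the squared logarithm of the number of columns, whereas our $K$ is fixed. Any polynomial-time $O(\sqrt K)$ bound valid for all $K$ could replace Lemma~\ref{lem:sign} and would remove the factor $\ln(2D/K)$. We need only a weaker row-by-row statement, and we prove it directly.

Hiding an optimal set from an oracle goes back to \citet{nw}. Oracle lower bounds for selecting informative signals, without a submodularity assumption, appear in \citet{cw}. In our construction the decoys are as valuable as the hidden set when $\alpha=1$. They fail only because there are too few of them to share.

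\subsection{Paper Organization}

Section~\ref{sec:notation} fixes notation. Section~\ref{sec:prelim} defines the approximations and the networks used in the lower bounds. Section~\ref{sec:opt} gives the hardness result and the algorithm. Section~\ref{sec:greedy} treats low-dimensional statistics. Section~\ref{sec:complexity} discusses running time, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\section{Notation and Information-Theoretic Definitions}\label{sec:notation}

\begin{itemize}
\item A network consists of $m$ finite-alphabet processes $\X_i=(X_{i,1},\dots,X_{i,n})$, $i\in[m]:=\{1,\dots,m\}$. For $S\subseteq[m]$, $\allX_S$ is the corresponding sub-collection and $X_S^{t-1}$ is its past before time $t$.

\item For $S\subseteq[m]\setminus\{i\}$, the directed information from $S$ to $i$, in bits, is
\[
f_i(S):=\I(\allX_S\to\X_i)=\sum_{t=1}^n\I(X_S^{t-1};X_{i,t}\mid X_i^{t-1}).
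\]
The function $f_i$ is nondecreasing and $f_i(\emptyset)=0$. The \emph{gain} of $j$ at $S$ is $f_i(S\cup\{j\})-f_i(S)$.

\item A network is \emph{positive} if every trajectory has positive probability. It is \emph{strictly causal} if the symbols at each time are independent given the past of the whole network.

\item For $\alpha\ge1$, put $\beta_k:=1+\alpha+\dots+\alpha^{k-1}$. For $d\ge K$, put $\delta(d):=\sqrt K\ln(2d/K)$. The Euclidean norm is $\|\cdot\|$.
\end{itemize}

\section{Bounded Degree Approximations}\label{sec:prelim}

A directed graph $G$ with parent sets $A(i)$ induces the approximation $\prod_iP_{\X_i\|\allX_{A(i)}}$, a product of causally conditioned distributions. Minimizing its Kullback--Leibler divergence from the network is equivalent to maximizing
\[
F(G):=\sum_{i=1}^mf_i(A(i))
\]
\citep[Theorem~5]{qpk}. As in that paper, we measure near-optimality in terms of $F$.

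\begin{definition}
$\calG_{K,D}$ is the set of directed graphs on $[m]$ with in-degrees at most $K$ and out-degrees at most $D$. The connected class $\widetilde\calG_{K,D}$ consists of those that contain a directed spanning tree, whose root may have parents. An algorithm has \emph{ratio} $\rho$ for a class if it always returns a graph $G$ in the class and $\E F(G)$ is at least $\rho$ times the maximum of $F$ over the class.
\end{definition}

We assume $D\ge K$ throughout. Otherwise not every process could have $K$ parents.

\begin{definition}[\citealp{qpk}]
A network is \emph{greedily-submodular} with parameter $\alpha$ if the following holds for every $i$ and every $W\subseteq[m]\setminus\{i\}$. When the elements of $W$ are selected one at a time, each with the largest available gain for $f_i$, every gain after the first is at most $\alpha$ times the preceding gain.
\end{definition}

Our constructions satisfy this condition however ties are broken. They come from the following lemma.

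\begin{lemma}\label{lem:parity}
Divide $[m]$ into sources and targets. Give each target $i$ a family $\mathcal T_i$ of nonempty sets of sources, with weights $c_{i,T}\in(0,1)$. There is a binary, positive, strictly causal, first-order Markov network in which $f_j\equiv0$ for each source $j$ and
\begin{equation}\label{eq:parity}
f_i(S)=\sum_{T\in\mathcal T_i}c_{i,T}\,\one[T\subseteq S]
\end{equation}
for each target $i$. Each pair $(i,T)$ acts at its own prescribed time, and the law of $\allX_U$ depends only on the pairs with $T\cup\{i\}\subseteq U$ and their times.
\end{lemma}

\begin{proof}
Give each pair $(i,T)$ its own time $t\ge2$. At that time let
\[
X_{i,t}=Z_t\oplus\bigoplus_{j\in T}X_{j,t-1},
\]
where $Z_t$ is an independent bit of entropy $1-c_{i,T}$. Let all other symbols be independent fair bits. The blocks formed by the sources at time $t-1$ and the targets at time $t$ are independent over $t$. Within the block of $(i,T)$, any collection of bits that omits a member of $T\cup\{i\}$ is uniform. The block therefore contributes $c_{i,T}\one[T\subseteq S]$ to $f_i(S)$ and nothing to any other process. A source symbol is independent of the whole past. All of the claims follow.
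\end{proof}

Scaling all weights by one factor changes neither ratios nor greedy-submodularity, so we use \eqref{eq:parity} with arbitrary positive weights. Every sub-collection of these networks is first-order Markov. The transition probabilities vary with time, as the model of \citet{qpk} allows.

\section{Optimal Approximations with Bounded Out-Degrees}\label{sec:opt}

In this section the input is the table of all values $f_i(S)$ with $|S|\le K$. Without an out-degree bound, this table is enough to find an optimal graph in polynomial time.

\subsection{A Lower Bound}

\begin{theorem}\label{thm:hard}
There is an absolute constant $c>0$ such that, for all fixed $D\ge K\ge20$, it is NP-hard to attain ratio
\[
1-\frac{c\sqrt K}{D}
\]
for $\calG_{K,D}$. No randomized polynomial-time algorithm attains it unless $\mathrm{NP}=\mathrm{RP}$. This holds for binary, positive, strictly causal, first-order Markov networks that are greedily-submodular with $\alpha=1$, and hence with every $\alpha\ge1$.
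\end{theorem}

The proof is in Appendix~\ref{app:hard}. Targets encode truth values by choosing between two parent sets. A satisfying assignment gives each shared source exactly $D$ children. When there is none, a Hadamard matrix turns the violated clauses into overloads of order $\sqrt K$, and that many targets must give up a large part of their value.

\begin{remark}
Theorem~\ref{thm:hard} also holds for stationary networks on an alphabet of size $4K$. Each target in the proof has at most $2K$ sets, all of equal weight. At every time, let it output a uniform index in $[2K]$ together with a noisy parity of the indexed set, or a fair bit if the index is unused. Let the sources be uniform, with the parities reading one bit of each. This gives \eqref{eq:parity} up to scale.
\end{remark}

\subsection{A Rounding Algorithm}

Call a pair $e=(i,S)$ with $i\notin S$ and $|S|\le K$ an \emph{option} of $i$, and give it weight $w_e:=f_i(S)$. The maximum of $F$ over $\calG_{K,D}$ is at most the value $V$ of the linear program
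\begin{equation}\label{eq:lp}
\max_{x\ge0}\ \sum_ew_ex_e\quad\text{subject to}\quad
\sum_Sx_{(i,S)}\le1\ \ \forall i,\qquad\sum_{(i,S):\,j\in S}x_{(i,S)}\le D\ \ \forall j.
\end{equation}

We represent a solution by a long list of options for each process. We then repeatedly pair the options and keep one from each pair. The choices must nearly halve the number of times each process is used as a parent. The next lemma supplies them.

\begin{lemma}\label{lem:sign}
There is an absolute constant $C_1$ with the following property. Let $d\ge\max\{K,2\}$. Let $B$ be a matrix with entries in $\{-1,0,1\}$, at most $2K$ nonzero entries per column, and at most $d$ per row. Algorithm~1 returns a vector $\chi$ of signs with $\E\chi=0$ such that, for each row $r$,
\[
\Pr\big[\,|(B\chi)_r|>C_1\delta(d)\,\big]\le d^{-3}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:sign}. Algorithm~1 uses an absolute constant $\gamma>0$, fixed there, and the even convex barrier
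\[
\Psi(t):=-\tfrac12\ln(1-t^2)-\tfrac12\,t\operatorname{artanh}t,\qquad
\Psi''(t)=\frac{t^2}{(1-t^2)^2}\qquad(|t|<1).
\]
The barrier tends to infinity at $\pm1$ and is set to $+\infty$ outside $(-1,1)$.

\begin{center}
\begin{tabular}{p{0.93\linewidth}}
\textbf{Algorithm 1. \textsc{Balance}}\\\hline
\textbf{Input:} $B$, $K$, $d$\\\hline
1. $z\gets0$\\
2. \textbf{Repeat} $R:=\lceil3\gamma^{-1}\ln d\rceil$ times\\
3. \quad $b_p\gets1-|z_p|$ for each column $p$\\
4. \quad $a_r\gets(B_{rp}b_p)_p$ and $\Delta_r\gets\min\{\sqrt K,(K\|a_r\|^2)^{1/4}\}$ for each nonzero row $r$\\
5. \quad Draw a standard Gaussian vector $\xi$\\
6. \quad $u\gets\arg\min_u\ \frac12\|u-\xi\|^2+\sum_p\Psi(u_p)+\sum_r\Psi(\langle a_r,u\rangle/\Delta_r)$\\
7. \quad $z_p\gets z_p+b_pu_p$ for each column $p$\\
8. \textbf{Return} the signs of $z$, all multiplied by one independent fair sign\\\hline
\end{tabular}
\end{center}

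Algorithm~2 applies these halvings to \eqref{eq:lp}. Put $\varepsilon_0:=3C_1\delta(D)/D$. If $\varepsilon_0\ge1$, it returns the empty graph.

\begin{center}
\begin{tabular}{p{0.93\linewidth}}
\textbf{Algorithm 2. \textsc{BoundedDegree}}\\\hline
\textbf{Input:} $\{f_i(S):|S|\le K\}$, $K$, $D$, $m$\\\hline
1. $x\gets$ a basic optimal solution of \eqref{eq:lp}\\
2. $T\gets$ the least power of two that is at least $2mD$\\
3. List $\lfloor(1-\varepsilon_0)Tx_e\rfloor$ copies of each option $e$\\
4. Pad the list of each process to length $T$ with empty options\\
5. \textbf{While} $T>1$\\
6. \quad Split each list into pairs, and let $S_p^+,S_p^-$ be the parent sets in pair $p$\\
7. \quad $B_{jp}\gets\one[j\in S_p^+]-\one[j\in S_p^-]$ and $\chi\gets\textsc{Balance}(B,K,TD)$\\
8. \quad Keep the option with sign $\chi_p$ from each pair $p$\\
9. \quad Replace by the empty option each kept option containing a $j$ with $|(B\chi)_j|>C_1\delta(TD)$\\
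10. \ \ $T\gets T/2$\\
11. \textbf{Return} the remaining option of each process\\\hline
\end{tabular}
\end{center}

\begin{theorem}\label{thm:alg}
There is an absolute constant $C$ such that, for every network and all $D\ge K\ge1$, Algorithm~2 has ratio at least
\[
1-\frac{C\sqrt K}{D}\ln\frac{2D}{K}
\]
for $\calG_{K,D}$.
\end{theorem}

The proof is in Appendix~\ref{app:alg}. The constant $C$ that it gives is very large. The theorem identifies the order of the loss and is not a practical guarantee for small $K$.

\subsection{Finding a Connected Graph}

\begin{lemma}\label{lem:connect}
Any $G\in\calG_{K,D}$ can be turned in polynomial time into $G'\in\widetilde\calG_{K,D}$ with $F(G')\ge\frac K{K+1}F(G)$. If every node of $G$ is reachable from a node with fewer than $K$ parents, then $F(G')\ge F(G)$.
\end{lemma}

\begin{proof}
Consider each strongly connected component with no entering edge. If it has a node with fewer than $K$ parents, mark that node. Otherwise it has at least $K+1$ nodes. In that case mark the node with the smallest term in $F$ and delete one edge into it. This loses at most a fraction $1/(K+1)$ of the component's value. Under the second hypothesis no deletion occurs.

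Every node is now reachable from a marked node. Take one marked node as the root, and let $U$ be the set it reaches. All edges from $U$ end in $U$, and the root has fewer than $K$ parents. So there are fewer than $K|U|\le D|U|$ such edges, and some node of $U$ has fewer than $D$ children. Add an edge from that node to a marked node outside $U$. Repeat until $U=[m]$. Added edges cannot decrease $F$.
\end{proof}

\begin{corollary}\label{cor:threshold}
Suppose $\mathrm{NP}\ne\mathrm{RP}$. As $K\to\infty$ with $K\le D=O(K)$, the supremum of the ratios attainable in randomized polynomial time is $1-\Theta(1/\sqrt K)$, both for $\calG_{K,D}$ and for $\widetilde\calG_{K,D}$.
\end{corollary}

\begin{proof}
For $\calG_{K,D}$, combine Theorems~\ref{thm:hard} and~\ref{thm:alg}. Lemma~\ref{lem:connect} connects the output of Algorithm~2 at a further loss of $O(1/K)$. In the optimal graph for a satisfiable instance of Appendix~\ref{app:hard}, sources have no parents and each target is a child of a source. That graph can be connected without loss, so the hardness also carries over.
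\end{proof}

\section{Near-Optimal Approximations from Low-Dimensional Statistics}\label{sec:greedy}

The purpose of a greedy search is to avoid computing the full table used in Section~\ref{sec:opt}. We now ask how much of the table is needed.

An algorithm may adaptively \emph{query} any set $U\subseteq[m]$. It receives the exact joint law of $\allX_U$ and pays $2^{|U|}$. This cost reflects the exponential dependence on dimension in \citet[Section~7]{qpk}, with the horizon ignored. All other computation is free. One query to $S\cup\{i\}$ determines $f_i(S)$, so the greedy search costs $O(m^2)$ for fixed $K$.

\begin{theorem}\label{thm:query}
Fix $1\le L<K\le D$, $\alpha\ge1$, and $\varepsilon>0$. Consider networks that are greedily-submodular with parameter $\alpha$, and either of the classes $\calG_{K,D}$ and $\widetilde\calG_{K,D}$.
\begin{enumerate}
\item[(a)] Ratio $\beta_L/\beta_K$ is attainable at cost $O(m^{L+1})$.
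\item[(b)] Every randomized algorithm with ratio at least
\[
\frac{L}{L-1+\beta_{K-L+1}}+\varepsilon
\]
has worst-case cost $\Omega(m^{L+2})$. This holds even for binary, positive, strictly causal, first-order Markov networks.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:query}.

Apart from $\varepsilon$, the two ratios are both $L/K$ when $\alpha=1$, and both $1/\beta_K$ when $L=1$. In general they differ by a factor of at most $L$, since $\beta_K\le\beta_L\beta_{K-L+1}$.

For $\alpha=1$, the greedy search has ratio at least $1-1/e$ when only in-degrees are bounded \citep[Theorem~16]{qpk}. Theorem~\ref{thm:query} shows that any fixed out-degree bound, however large, raises the cost of that ratio from $O(m^2)$ to $m^{\Omega(K)}$.

\begin{remark}
Submodular networks do not behave this way. The two degree bounds are two partition matroids on the edges. If every $f_i$ is submodular, greedily adding feasible edges therefore has ratio at least $1/3$ for $\calG_{K,D}$ \citep{fnw}. Each parent set changes at most $K$ times, so the cost is $O(m^2)$. At that cost, an out-degree bound separates submodularity from greedy-submodularity with $\alpha=1$ by a factor of order $K$.
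\end{remark}

\section{Complexity of Proposed Algorithms}\label{sec:complexity}

We may assume $D\le m$. The program \eqref{eq:lp} has $O(m^{K+1})$ variables and $2m$ constraints. Algorithm~2 makes $O(\ln m)$ calls to Algorithm~1. Each call solves $O(\ln m)$ strongly convex programs in $O(m^3)$ variables. The total time is polynomial in the size of the input table.

The proofs use exact arithmetic, but finite precision suffices. The minimizer in line~6 of Algorithm~1 is a $1$-Lipschitz function of $\xi$. The ellipsoid method therefore finds, in polynomial time, a point of the open cube within distance $\min\{\gamma,1/(R\sqrt d)\}$ of it. This adds at most $1$ to each $|(B\chi)_r|$. It adds at most $\gamma$ to each factor $\phi(s_pu_p)$ in \eqref{eq:progress}, and the proof leaves room for that.

Part (a) of Theorem~\ref{thm:query} can be made polynomial-time by running Algorithm~2 with in-degree $L$. The ratio is then multiplied by $1-C\sqrt L\ln(2D/L)/D$.

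\section{Conclusion}\label{sec:concl}

Bounding out-degrees changes both the optimal and the greedy theory of network approximation. With all $(K+1)$-dimensional statistics available and $D=O(K)$, the unavoidable loss in polynomial time has order $1/\sqrt K$, unless $\mathrm{NP}=\mathrm{RP}$. With fewer statistics and $\alpha=1$, exhaustive search over small parent sets is optimal at every integer exponent.

Three gaps remain. Our bounds differ by a factor $\ln(2D/K)$ when $D$ is much larger than $K$. The reduction does not cover $2\le K<20$. Theorem~\ref{thm:query} is not exact when both $\alpha>1$ and $L>1$.

\appendix

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

We use the following result \citep[Proposition~2.1.2]{feige}. Consider formulas in which each clause has three literals on distinct variables and each variable occurs in five clauses. For some constant $\eta>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\eta$ of the clauses.

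\begin{proof}
Take such a formula with $\nu$ clauses, and write truth values as $\pm1$, with $+1$ for true.

\emph{Linear equations.} Give each clause $\kappa$ two new free variables and one new variable fixed at $+1$. Let $y_\kappa$ be the sum of its three literals and two free variables, minus the fixed variable. Thus
\[
y_\kappa=\sum_{v\in\kappa}s_{\kappa v}z_v
\]
is a sum of six terms with signs $s_{\kappa v}=\pm1$. If the clause is satisfied, its free variables can be set so that $y_\kappa=0$. If it is violated, then $y_\kappa\le-2$.

\emph{Targets and shared sources.} Let $k$ be the largest power of two with $20k\le K$, so $k>K/40$. Let $H$ be a $k\times k$ Hadamard matrix. For each clause $\kappa$, create $2k$ shared sources $(\kappa,b,\sigma)$, with $b\in[k]$ and $\sigma=\pm1$. There are two kinds of targets, each with one or two \emph{bundles} of shared sources.
\begin{itemize}
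\item For each variable $v$, new or old, and each $a\in[k]$, create a target $(v,a)$. For each allowed value $z$ of $v$, it has the bundle
\[
\{(\kappa,b,H_{ba}s_{\kappa v}z):\kappa\ni v,\ b\in[k]\}.
\]
\item For each clause, create $D-3k$ filler targets. The only bundle of a filler consists of all $2k$ shared sources of its clause.
\end{itemize}
A bundle has at most $5k\le K/4$ members, and the two bundles of a target are disjoint. Say that a target is \emph{attached} to the clauses whose sources occur in its bundles. Each target is attached to between one and five clauses. Each clause has $D+3k\le2D$ attached targets. Hence the number $N$ of targets is at most $2\nu D$.

\emph{The network.} Extend each bundle to an ordered list of $K$ sources. Put the bundle first, and fill the rest with new sources used nowhere else. Apply Lemma~\ref{lem:parity}, giving weight one to each nonempty prefix of each list. Then $f_i(S)$ is the sum, over the lists of $i$, of the length of the longest prefix contained in $S$. For fixed $K$ and $D$, the input table is computable in polynomial time.

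Consider a greedy order on any set $W$. While some gain is positive, the selected set is a union of prefixes, and the next gain is exactly one. Once no gain is positive, each list is either exhausted or has its next element outside $W$. All later gains are then zero. So the network is greedily-submodular with $\alpha=1$.

Call a target \emph{served} if its parent set contains one of its bundles. Its lists are disjoint, so its value is at most $K$ in any case. If it is not served, each of its prefixes is shorter than $K/4$, and its value is at most $K/2$.

\emph{Counting children.} Suppose every target is assigned one of its bundles. This gives $k$ assignments to the variables, indexed by $a$. Let $\mathbf y_\kappa\in\mathbb Z^k$ list the values of $y_\kappa$ under them. For each $b$, each of the $6k$ non-filler targets attached to $\kappa$ uses exactly one of $(\kappa,b,+1)$ and $(\kappa,b,-1)$. The number of assigned bundles containing $(\kappa,b,\sigma)$ is therefore
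\begin{equation}\label{eq:load}
(D-3k)+\sum_{a=1}^k\sum_{v\in\kappa}\frac{1+\sigma H_{ba}s_{\kappa v}z_v^{(a)}}2
=D+\frac\sigma2(H\mathbf y_\kappa)_b .
\end{equation}

\emph{Satisfiable formulas.} Use a satisfying assignment, extended so that every $y_\kappa=0$, for all $a$. Give each target the corresponding full list as its parent set. By \eqref{eq:load}, each shared source has exactly $D$ children. The graph lies in $\calG_{K,D}$ and has the optimal value $NK$.

\emph{Formulas far from satisfiable.} Take any $G\in\calG_{K,D}$. Assign to each served target a bundle contained in its parent set. Assign any of its bundles to each other target. Let $u_\kappa$ be the number of unserved targets attached to $\kappa$, and let $n_\kappa\le k$ be the number of the $k$ assignments that violate $\kappa$.

The source $(\kappa,b,\sigma)$ has at least $D+\frac\sigma2(H\mathbf y_\kappa)_b-u_\kappa$ children in $G$, and it has at most $D$. Since $\|H\mathbf y_\kappa\|=\sqrt k\,\|\mathbf y_\kappa\|$, it follows that
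\[
u_\kappa\ \ge\ \tfrac12\max_b|(H\mathbf y_\kappa)_b|\ \ge\ \tfrac12\|\mathbf y_\kappa\|\ \ge\ \sqrt{n_\kappa}\ \ge\ \frac{n_\kappa}{\sqrt k}.
\]
Each assignment violates at least $\eta\nu$ clauses, so $\sum_\kappa u_\kappa\ge\eta\nu\sqrt k$. At least $\eta\nu\sqrt k/5$ targets are thus unserved, and
\[
\frac{F(G)}{NK}\le1-\frac{\eta\nu\sqrt k}{10N}\le1-\frac{\eta\sqrt k}{20D}<1-\frac{\eta\sqrt K}{127D}.
\]

Take $c=\eta/300$. A deterministic algorithm with the stated ratio distinguishes the two cases. By Markov's inequality applied to the loss, a randomized one exceeds the last bound on a satisfiable instance with probability at least $1/2$.
\end{proof}

\section{Proof of Lemma~\ref{lem:sign}}\label{app:sign}

We use Gaussian concentration \citep[Theorems~5.5 and~5.6]{blm}. If $g$ is $\sigma$-Lipschitz and $\xi$ is a standard Gaussian vector, then for all real $\lambda$ and all $x>0$,
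\begin{equation}\label{eq:gauss}
\E e^{\lambda(g(\xi)-\E g)}\le e^{\lambda^2\sigma^2/2},\qquad\Pr[g(\xi)-\E g>x]\le e^{-x^2/(2\sigma^2)}.
\end{equation}
We first show that one round moves every coordinate by a constant amount in mean square, in spite of the barriers.

\begin{lemma}\label{lem:step}
Fix the state at the start of a round of Algorithm~1. The minimizer $u$ in line~6 is an odd, $1$-Lipschitz function of $\xi$. It satisfies $|u_p|<1$ and $|\langle a_r,u\rangle|<\Delta_r$. For every $p$,
\[
\E u_p^2\ge c_0:=(1+18e^{16})^{-2}.
\]
\end{lemma}

\begin{proof}
Treat each term $\Psi(u_p)$ as one more row, with $a_r$ the $p$th unit vector and $\Delta_r=1$. Put $t_r:=\langle a_r,u\rangle/\Delta_r$ and $\sigma_r:=\|a_r\|/\Delta_r$. For an original row, the choice in line~4 gives $\Delta_r^{-2}\min\{1,\sigma_r^2\}\le1/K$. Each column meets at most $2K$ original rows, and $|a_{rp}|\le1$. Hence
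\begin{equation}\label{eq:column}
\sum_r\frac{a_{rp}^2}{\Delta_r^2}\min\{1,\sigma_r^2\}\le3\qquad\text{for every }p.
\end{equation}

The objective is strongly convex and tends to infinity at the boundary of the region where all $|t_r|<1$. So the minimizer is unique and lies in that region. It is odd in $\xi$ because $\Psi$ is even. By the implicit function theorem, it is continuously differentiable with Jacobian
\[
J=\Big(I+\sum_rh_rh_r^{\top}\Big)^{-1},\qquad h_r:=\frac{\sqrt{\Psi''(t_r)}}{\Delta_r}\,a_r .
\]
Since $0\prec J\preceq I$, the map $\xi\mapsto u$ is $1$-Lipschitz.

Define
\[
\Theta_r:=\int_0^{t_r}\sqrt{\Psi''(t)}\,dt=-\tfrac12\operatorname{sign}(t_r)\ln(1-t_r^2).
\]
Its gradient in $\xi$ is $Jh_r$, and
\[
\|Jh_r\|^2\le h_r^\top Jh_r\le h_r^\top(I+h_rh_r^\top)^{-1}h_r\le1 .
\]
Thus $\Theta_r$ is odd and $1$-Lipschitz, and \eqref{eq:gauss} gives $\E e^{8|\Theta_r|}\le2e^{32}$. Likewise $t_r$ is odd and $\sigma_r$-Lipschitz. Integrating its tail bound gives $\E t_r^4\le16\sigma_r^4$, and also $\E t_r^4\le1$. Since $\Psi''(t_r)=t_r^2e^{4|\Theta_r|}$, the Cauchy--Schwarz inequality yields
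\[
\E\Psi''(t_r)\le6e^{16}\min\{1,\sigma_r^2\}.
\]

Together with \eqref{eq:column}, this gives $\E(J^{-1})_{pp}\le1+18e^{16}$. Every positive definite matrix satisfies $J_{pp}\ge1/(J^{-1})_{pp}$. By Jensen's inequality, $\E J_{pp}\ge(1+18e^{16})^{-1}$. Finally, Gaussian integration by parts gives $\E[\xi_pu_p]=\E J_{pp}$, and $\E u_p^2\ge(\E[\xi_pu_p])^2$.
\end{proof}

We can now prove Lemma~\ref{lem:sign}. Set $\gamma:=c_0/36$.

\begin{proof}
The fair sign in line~8 gives $\E\chi=0$ and does not affect $|(B\chi)_r|$. Since $|u_p|<1$, the vector $z$ stays in the open cube and $0<b_p\le1$.

\emph{Progress in one coordinate.} Condition on the state at the start of a round, and use primes for the state after it. Let $s_p$ be the sign of $z_p$, taken to be $+1$ at zero. Then $b_p'\le1-s_pz_p'=b_p(1-s_pu_p)$.

Put $\phi(x):=1-x/2-x^2/12$. On $[-1,1]$ this function is positive and $1$-Lipschitz, and
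\[
\phi(x)^2=1-x+\frac{x^2(1+x)}{12}+\frac{x^4}{144}\ge1-x .
\]
By Lemma~\ref{lem:step},
\begin{equation}\label{eq:progress}
\sqrt{b_p'}\le\sqrt{b_p}\,\phi(s_pu_p),\qquad\E\phi(s_pu_p)\le1-3\gamma .
\end{equation}
We use only the weaker bound $1-2\gamma$.

\emph{Progress in one row.} Fix a nonzero row $r$. Let $\Phi:=\sum_p\sqrt{b_p}$, where the sum is over its nonzero entries. Then $\|a_r\|^2\le\Phi$, and initially $\Phi\le d$.

By \eqref{eq:progress}, $\Phi'$ is at most $g(\xi):=\sum_p\sqrt{b_p}\,\phi(s_pu_p)$. The mean of $g$ is at most $(1-2\gamma)\Phi$. Its Lipschitz constant is at most $(\sum_pb_p)^{1/2}\le\sqrt\Phi$. So for any $\Lambda\ge\Phi$, \eqref{eq:gauss} gives
\[
\Pr[\Phi'>(1-\gamma)\Lambda]\le e^{-\gamma^2\Lambda/2}.
\]

Let $\Phi_j$ be the value after $j$ rounds, and put $\Lambda_j:=\max\{(1-\gamma)^jd,\ C_2\ln d\}$. The probability that $\Phi_j>\Lambda_j$ for some $j\le R$ is at most $Rd^{-\gamma^2C_2/2}$. For a large absolute constant $C_2$, this is at most $d^{-3}/2$. Also $\E\Phi_R\le d(1-2\gamma)^R\le d^{-5}$, so $\Pr[\Phi_R\ge1]\le d^{-3}/2$.

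\emph{The row sum.} Each round changes $(Bz)_r$ by $\langle a_r,u\rangle$. Replacing $z$ by its signs at the end changes it by at most $\Phi_R$. With probability at least $1-d^{-3}$, therefore,
\[
|(B\chi)_r|\le1+\sum_{j\ge0}\min\Big\{\sqrt K,\big(K(1-\gamma)^jd\big)^{1/4}\Big\}+R\min\Big\{\sqrt K,(C_2K\ln d)^{1/4}\Big\}.
\]
In the sum, $O(\ln(2d/K))$ terms equal $\sqrt K$ and the rest decrease geometrically. So the sum is $O(\delta(d))$. If $d\ge K^2$, then $\ln d\le2\ln(d/K)$, and the last term is at most $R\sqrt K=O(\delta(d))$. If $d<K^2$, the last term is $O(K^{1/4}(\ln K)^{5/4})=O(\sqrt K)$. Since $\delta(d)\ge\sqrt K\ln2$, the lemma follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:alg}}\label{app:alg}

\begin{proof}
Take $C=3C_1+3$. The claim is trivial unless $\varepsilon_0+2/D<1$, so assume this.

\emph{Feasibility.} When the lists have length $T$, define the \emph{load} of a process to be the number of listed options that contain it, divided by $T$. Initially every load is at most $(1-\varepsilon_0)D$.

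Suppose all loads are at most $D$ at the start of a halving. Then $B$ has at most $TD$ nonzero entries per row and $2K$ per column, so Lemma~\ref{lem:sign} applies with $d=TD$. Line~8 changes the load of $j$ by exactly $(B\chi)_j/T$. After line~9, no load has grown by more than $C_1\delta(TD)/T$. The total growth is at most
\[
C_1\sum_{l\ge1}2^{-l}\delta(2^lD)=C_1\sqrt K\Big(\ln\frac{2D}K+2\ln2\Big)\le3C_1\delta(D)=\varepsilon_0D .
\]
By induction the loads never exceed $D$. When $T=1$ they are the out-degrees, so the output lies in $\calG_{K,D}$.

\emph{Value.} A basic solution of \eqref{eq:lp} has at most $2m$ nonzero entries. Each $w_e$ is at most $V$, because a single option is feasible. The initial total weight divided by $T$ is therefore at least
\[
(1-\varepsilon_0)V-\frac{2mV}T\ge\Big(1-\varepsilon_0-\frac1D\Big)V .
\]
In a halving, each listed option is kept with probability $1/2$. It contains at most $K$ processes, so it is kept and escapes line~9 with probability at least
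\[
\frac12-\frac K{(TD)^3}\ge\frac12\Big(1-\frac2{(TD)^2}\Big).
\]
Since $\sum_{l\ge1}2/(2^lD)^2\le1/D$, we obtain $\E F(G)\ge(1-\varepsilon_0-2/D)V$. Finally $2\le3\delta(D)$, so the loss is at most $C\delta(D)/D$.
\end{proof}

\section{Proof of Theorem~\ref{thm:query}}\label{app:query}

\begin{proof}[Proof of (a)]
Compute $f_i(S)$ for all $|S|\le L$, and return the best graph in $\calG_{L,D}$. We bound its value as in \citet[Corollary~15]{qpk}.

Take an optimal graph in $\calG_{K,D}$. Order each parent set of size $k>L$ greedily, with gains $g_1,\dots,g_k$. The sequence $g_l/\alpha^{l-1}$ is nonincreasing. Its average with weights $\alpha^{l-1}$ over the first $L$ terms is thus at least its average over all $k$ terms. That is,
\[
\frac{g_1+\dots+g_L}{\beta_L}\ge\frac{g_1+\dots+g_k}{\beta_k}.
\]
Keeping only the first $L$ parents retains a fraction at least $\beta_L/\beta_K$ of the value and raises no out-degree. Since $L<K$, Lemma~\ref{lem:connect} connects the returned graph without loss.
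\end{proof}

\begin{proof}[Proof of (b)]
\emph{The network.} Let $M:=\lfloor m/(K+D)\rfloor$. Create $K$ layers $E_1,\dots,E_K$ of sources, each identified with $[M]$, and $M$ groups of $D$ targets. Any remaining processes are unused sources. Call the sources in $E:=E_1\cup\dots\cup E_L$ \emph{scarce}.

Let $\pi_1,\dots,\pi_{L+1}$ be independent uniform permutations of $[M]$, and let $\pi_l$ be the identity for $l>L+1$. Group $g$ has the list $(a_1,\dots,a_K)$, where $a_l=\pi_l(g)\in E_l$. Its \emph{key} is $(a_1,\dots,a_{L+1})$. Using Lemma~\ref{lem:parity}, give each target $i$ in the group the function
\[
f_i(S)=|S\cap E|+\sum_{l=L+1}^K\alpha^{l-L}\,\one[\{a_1,\dots,a_l\}\subseteq S].
\]
Assign times to the terms in a way that does not depend on the permutations.

Put $\mu:=L-1+\beta_{K-L+1}$, the value of a full list. Giving each target its list yields a graph in $\calG_{K,D}$ of value $MD\mu$. By Lemma~\ref{lem:connect}, the optimum over either class is at least $MD\mu$.

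\emph{Greedy-submodularity.} Consider a greedy order on any set $W$. While some gain is positive, each step selects one of two kinds of element: a scarce source, with gain $1$, or an $a_l$ with $l>L$ whose predecessors are all present, with gain $\alpha^{l-L}$.

A gain of $1$ is at most the preceding positive gain. If $\alpha>1$, an element $a_l$ of the second kind is selected as soon as it becomes available. It then directly follows $a_{l-1}$ if $l>L+1$, and a scarce source if $l=L+1$. In both cases its gain is $\alpha$ times the preceding gain.

Once no gain is positive, all scarce sources in $W$ have been selected. The first missing element of the list, if there is one, lies outside $W$. So all later gains are zero, and the network is greedily-submodular with parameter $\alpha$.

\emph{Few keys are found.} A \emph{test} asks whether a given tuple in $E_1\times\dots\times E_{L+1}$ is the key of a given group. A key determines the whole list. By Lemma~\ref{lem:parity}, a query to $U$ can be answered by testing every tuple inside $U$ against every group that has a target in $U$. This takes at most $|U|^{L+2}=O(2^{|U|})$ tests.

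At the end, also test every tuple inside each output parent set against the group of its target. This adds $O(M)$ tests. Omit all tests of a group whose key has already been found.

Suppose the worst-case cost is at most $c'm^{L+2}$. For a small enough constant $c'>0$ and large $m$, the number of tests is then at most
\[
Q:=\Big\lfloor\frac{\varepsilon M^{L+2}}{4e^{L+2}}\Big\rfloor .
\]
Fix the algorithm's random choices. We may assume $\varepsilon<1$. Let $s:=\lceil\varepsilon M/2\rceil$.

The positions of the first $s$ successful tests determine all answers up to the last of them. They therefore determine the $s$ tests themselves, which concern distinct groups. Any $s$ fixed tests of distinct groups all succeed with probability at most
\[
\Big(\frac{(M-s)!}{M!}\Big)^{L+1}\le\Big(\frac eM\Big)^{s(L+1)} .
\]
A union bound over the positions gives
\[
\Pr[\text{at least $s$ keys are found}]\le\binom Qs\Big(\frac eM\Big)^{s(L+1)}\le\Big(\frac{e^{L+2}Q}{sM^{L+1}}\Big)^s\le2^{-s}.
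\]

\emph{The ratio.} There are $LM$ scarce sources, each with at most $D$ children. The terms $|S\cap E|$ thus contribute at most $LMD$ to the value of the output. The other terms vanish for every group whose key was not found, and they contribute at most $D\mu$ for each remaining group.

Averaged over the permutations and the algorithm's random choices, the ratio is at most
\[
\frac L\mu+\frac{s-1}M+2^{-s}<\frac L\mu+\varepsilon
\]
for large $m$. So on some fixed network the algorithm falls short of the stated ratio.
\end{proof}

\end{document}
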